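# Limits of local expansions in noisy-OR networks of arbitrary depth

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the convergence rates of Ng and Jordan (1999) extend when a noisy-OR network may have any depth. The governing quantity is $\eta$, the largest ratio of a weight to the leak of the node it enters. On any acyclic graph, the probability of $K$ positive findings exceeds its mean-field estimate by a factor of at most $(1+\eta)(1+2\eta)\cdots(1+(K-1)\eta)$, and we construct networks showing that this factor is best possible. For layered networks of large width $N$, with weights at most $2/N$ and leaks at least $\lambda_{\min}\le1$, we show that methods which summarize the top layer by moments of order at most $k$ have minimax error $\Theta_k(\min\{1,(\lambda_{\min}N)^{-k}\})$. We also give an algorithm with error $O(\eta^{\lfloor k/2\rfloor+1})$ on every acyclic graph, for fixed $k$ and $K$ and small $\eta$.

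## 1 Introduction

Exact marginalization is out of reach in densely connected Bayesian networks, but density also offers an opportunity. A node with many weak parents receives an input close to its mean, so its conditional probability can be expanded about that mean.

Ng and Jordan (1999), building on Kearns and Saul (1998), turned this idea into a family of algorithms called MF($k$). For two layers, $N$ parents, weights $O(1/N)$ and a fixed number of findings, the error of MF($k$) is $O(N^{-\lfloor k/2\rfloor-1})$. They described a multilayer extension and left its performance open.

The difficulty is that one layer can amplify the errors made in the layer before it. Bounding the amplification layer by layer gives a constant that is exponential in the depth, unless the total weight entering each node is small.

In this paper we show that, for noisy-OR networks, neither the depth nor the total weight needs to be bounded. It suffices that each single weight be small compared with the leak. We prove this for the mean-field approximation (Theorem 1) and for a higher-order variant of MF($k$) (Theorem 2).

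We then give two constructions that mark the limits of such results. The first identifies the exact worst-case factor by which mean field underestimates the probability of positive findings (Theorem 3). The second concerns width-$N$ networks with weights at most $2/N$. It shows that, with leaks of order $1/N$, multilayer MF($k$) has error bounded away from zero at depth $O(\log N)$, for every fixed $k$. The same holds for every method that uses the same moments (Theorem 4). The two-layer rates, in contrast, need no leak at all.

## 2 Background

### 2.1 Noisy-OR networks

We consider binary nodes $x_1,\dots,x_n$ in topological order, with

$$P(x_i=1\mid x_1,\dots,x_{i-1})=1-e^{-z_i},\qquad z_i=\lambda_i+\sum_{j<i}\theta_{ij}x_j .$$

The $\lambda_i>0$ are the *leaks* and the $\theta_{ij}\ge0$ are the *weights*. A node without parents has prior $1-e^{-\lambda_i}$. A *finding* is a node without children. We write $x_A=1$ when all nodes of $A$ are on, and $x_A=0$ when all are off.

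For $\eta>0$, we call the network an **$\eta$-network** if

$$\theta_{ij}\le\eta\lambda_i\quad\text{for all }i,j .$$

This places no restriction on size, depth, fan-in or the priors of parentless nodes. Weights at most $\tau/N$ and leaks at least $\lambda_{\min}$ give $\eta=\tau/(\lambda_{\min}N)$.

### 2.2 The Ng and Jordan (MF) algorithms

In two layers, MF($k$) takes the expectation of the degree-$k$ Taylor polynomial of the conditional likelihood about the mean input. With more layers, it uses this rule to estimate moments of the second layer, uses those estimates for the third layer, and so on. In particular, MF(0) is the forward pass

$$\mu_i=\lambda_i+\sum_{j<i}\theta_{ij}p_j,\qquad p_i=1-e^{-\mu_i},$$

after which the nodes are treated as independent with means $p_i$.

### 2.3 Other analyses

Kearns and Saul (1999) obtained large deviation bounds for multilayer networks, with constants that in general grow with the depth. For interacting Markov processes, time plays the role of depth. There, Allmeier and Gast (2022) prove rates $O(1/n)$ and $O(1/n^2)$, and Keliger and Ráth (2024) bound the mean-field error in terms of the largest interaction rate. These bounds depend on the time horizon and assume bounded total rates.

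Guarantees that do not deteriorate with time usually assume mixing (Boyen & Koller, 1998) or an exponentially stable fixed point (Gast & Van Houdt, 2017). Our constants depend on no mixing rate or stability margin.

A noisy-OR network is an independent cascade on an acyclic graph. In that setting, approximations of mean-field type are known to overestimate marginals (see Lokhov & Saad, 2019). Thus the left-hand inequalities in parts (a) and (c) of Theorem 1 are standard. The contribution lies in the reverse inequalities and their sharpness.

## 3 Algorithms based on projected expansions

Put $\zeta_j=x_j/p_j-1$ and $\zeta_A=\prod_{j\in A}\zeta_j$. These products form a basis for the functions of $x$. A signed measure $\nu$ is therefore specified by the numbers $M_A=\nu(\zeta_A)$, where $\nu(F)$ denotes the integral of $F$. Our algorithm adds the nodes one at a time and keeps only the $M_A$ with $|A|\le k$. Alternating exact steps with projections is the pattern of Boyen and Koller (1998).

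While discussing a fixed node $t$, we abbreviate

$$\lambda=\lambda_t,\qquad p=p_t,\qquad m=\mu_t-\lambda,\qquad \theta_j=\theta_{tj},\qquad q_j=1-e^{-\theta_j}.$$

Then $e^{-z_t}=e^{-\lambda}\prod_{j<t}(1-q_jx_j)$, and

$$1-q_jx_j=(1-q_jp_j)-q_jp_j\zeta_j,$$
$$\zeta_j(1-q_jx_j)=\big(1-q_j(1-p_j)\big)\zeta_j-q_j(1-p_j).$$

Fix $A\subseteq\{1,\dots,t-1\}$. Let $D$ be a random set that contains each $j<t$ independently, with probability $q_j(1-p_j)$ if $j\in A$ and $q_jp_j$ otherwise. Suppose that a signed measure on $x_1,\dots,x_{t-1}$ is extended by the true conditional law of $x_t$. By the two identities above, the extension gives $\zeta_A\zeta_t$ the integral $c(A)/p$, where

$$c(A)=(1-p)M_A-e^{-\lambda}\,\mathrm E\big[(-1)^{|D|}M_{A\triangle D}\big].\tag{1}$$

The algorithm **PMF($k$)**, for projected mean field, starts from $M_\emptyset=1$. At node $t$ it sets

$$M_{A\cup\{t\}}=\begin{cases}c(A)/p,&|A|<k,\\0,&|A|\ge k.\end{cases}$$

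It answers a query by expanding the query's indicator in the $\zeta_A$. For fixed $k$ this takes $O(n^{2k+2})$ real operations. PMF(0) is MF(0). For $k\ge1$ it differs from MF($k$) in expanding about the MF(0) values and in integrating each conditional probability exactly.

### 3.1 Analysis

Both theorems in this section rest on one inequality. For a vector $r$ with entries in $[0,1]$, let

$$F_r(x)=\prod_j(1-r_jx_j),\qquad h(r)=\sum_jr_jp_j .$$

For $r\in[0,1]^{t-1}$, put $r'_j=r_j+(1-r_j)q_j$. Since the $x_j$ are binary,

$$\mathrm E[F_{(r,r_t)}\mid x_1,\dots,x_{t-1}]=(1-r_t)F_r+r_te^{-\lambda}F_{r'} .\tag{2}$$

Let $\beta=(1-e^{-\eta\lambda})/(\eta\lambda)$. In an $\eta$-network, concavity gives $q_j\ge\beta\theta_j$. Also $\sum_jp_j(1-r_j)\theta_j\ge m-\eta\lambda h(r)$. Hence

$$h(r')\ge h(r)+\beta\big(m-\eta\lambda h(r)\big)=e^{-\eta\lambda}h(r)+\beta m .\tag{3}$$

Call $G:[0,\infty)\to(0,\infty)$ *$\eta$-admissible* if it is continuously differentiable, convex and nonincreasing, and

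- (A) $-(1+\eta h)G'(h)\le G(h)$ for all $h$;
- (B) $-e^hG'(h)$ is nondecreasing.

**Lemma 1** *Let $G$ be $\eta$-admissible, $\lambda>0$ and $m,h\ge0$. If $h'\ge e^{-\eta\lambda}h+\beta m$, then*

$$e^{-\lambda}G(h')\le G(h)+(1-e^{-\lambda-m})\,G'(h).$$

**Proof.** Let $y(s)$ solve $y'=m/\lambda-\eta y$ with $y(0)=h$. Then $0\le y(s)\le h+sm/\lambda$, and $y(\lambda)=e^{-\eta\lambda}h+\beta m\le h'$. Convexity and (B) give

$$G'(y(s))\le G'(h+sm/\lambda)\le e^{-sm/\lambda}G'(h).$$

Together with (A), this yields

$$\begin{aligned}\frac{d}{ds}\big[e^{-s}G(y)\big]&=e^{-s}\big[-G(y)-(1+\eta y)G'(y)+(1+m/\lambda)G'(y)\big]\\&\le(1+m/\lambda)\,e^{-s(1+m/\lambda)}\,G'(h).\end{aligned}$$

Integrate over $[0,\lambda]$ and use $G(h')\le G(y(\lambda))$. □

Let $B_\eta=(1+\eta)^{1+1/\eta}/(e+\eta)$. This constant is always less than $e$, and it is $1+O(\eta)$ as $\eta\to0$.

**Theorem 1** *The following hold in every $\eta$-network, for every $\eta>0$.*

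*(a) For every node $i$,*
$$P(x_i=1)\le p_i\le(1+\eta/e)\,P(x_i=1).$$

*(b) For every set $A$ of $K$ nodes,*
$$(1+\eta/e)^{-K}\le\frac{P(x_A=1)}{\prod_{i\in A}p_i}\le\prod_{l=1}^{K-1}(1+l\eta).$$

*(c) For every nonempty set $S$ of findings, with $\mu=\sum_{i\in S}\mu_i$,*
$$e^{-\mu}\le P(x_S=0)\le B_\eta\,(1+\eta\mu)^{-1/\eta}.$$

**Proof.** *Upper bound in (b).* Write $X_A=\prod_{i\in A}x_i$, $p_A=\prod_{i\in A}p_i$ and $a_K=\prod_{l=0}^{K-1}(1+l\eta)$. We prove $\mathrm EX_A\le a_{|A|}p_A$ by induction on $t=\max A$, for all sizes at once. The empty set is trivial.

Let $B=A\setminus\{t\}$. Since $x_j^2=x_j$,

$$\begin{aligned}\mathrm E[z_tX_B]&=\Big(\lambda+\sum_{j\in B}\theta_j\Big)\mathrm EX_B+\sum_{j<t,\ j\notin B}\theta_j\,\mathrm EX_{B\cup\{j\}}\\&\le\lambda\big(1+(K-1)\eta\big)a_{K-1}p_B+m\,a_Kp_B=\mu_ta_Kp_B .\end{aligned}$$

The tangent at $\mu_t$ gives $1-e^{-z}\le(p-\mu_te^{-\mu_t})+e^{-\mu_t}z$, and both coefficients are nonnegative. Put $z=z_t$, multiply by $X_B$ and take expectations. As $a_{K-1}\le a_K$, we obtain $\mathrm EX_A\le a_K\,p\,p_B$.

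The case $K=1$ is the left inequality in (a). It implies $\mathrm Ez_i\le\mu_i$, so Jensen's inequality gives the left inequality in (c).

*Upper bound in (c).* Define

$$g(h)=\begin{cases}(\eta+e^{1-h})/(e+\eta),&0\le h\le1,\\ B_\eta(1+\eta h)^{-1/\eta},&h\ge1.\end{cases}$$

The two pieces are convex and decreasing, and they agree in value and slope at $1$. On $[0,1]$, condition (A) reads $he^{1-h}\le1$, and $-e^hg'(h)$ is constant. On $[1,\infty)$, condition (A) is an equality, and the logarithmic derivative of $-e^hg'(h)$ is $1-(1+\eta)/(1+\eta h)\ge0$. So $g$ is $\eta$-admissible, with $g(0)=1$.

We claim that $\mathrm EF_r\le g(h(r))$, by induction on the length of $r$. Put $h=h(r)$. Then (2), (3), Lemma 1 and convexity give

$$\mathrm EF_{(r,r_t)}\le(1-r_t)g(h)+r_t\big[g(h)+p\,g'(h)\big]\le g(h+r_tp),$$

which proves the claim.

Now replace $S$ by one last node $t$, whose leak and weights are the sums of those in $S$. The result is an $\eta$-network with $\mu_t=\mu$ and $P(x_t=0)=P(x_S=0)$. The claim and (3), with $r=0$, give

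$$P(x_S=0)=e^{-\lambda}\,\mathrm EF_q\le e^{-\lambda}g(\beta m).$$

By (A), $g(h)(1+\eta h)^{1/\eta}$ is nondecreasing, and it equals $B_\eta$ for $h\ge1$. Moreover $\beta m\le\mu$ and

$$1+\eta\mu=1+\eta\lambda+\eta m\le e^{\eta\lambda}(1+\eta\beta m),$$

because $e^{\eta\lambda}\beta\ge1$. Therefore $g(\beta m)\le e^\lambda g(\mu)$, and

$$P(x_S=0)\le g(\mu)\le B_\eta(1+\eta\mu)^{-1/\eta}.\tag{4}$$

*The remaining bounds.* Node $i$ is a finding of the network on nodes $1,\dots,i$. By (B), $-g'(h)\ge e^{1-h}/(e+\eta)$. Hence (4) gives

$$P(x_i=1)\ge1-g(\mu_i)\ge\frac{e}{e+\eta}\,p_i ,$$

which completes (a).

Finally, we can generate the network as $x_i=\mathbf 1\{U_i\ge e^{-z_i}\}$ with independent uniform $U_i$. Each $x_i$ is then nondecreasing in $U$. Nondecreasing functions of independent variables are nonnegatively correlated (Harris, 1960), so $P(x_A=1)\ge\prod_{i\in A}P(x_i=1)$. With (a), this gives the lower bound in (b). □

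The higher-order rates also extend to every graph. Below, $c_k$ and $C_k$ denote positive constants that depend only on $k$ and may change from line to line.

**Theorem 2** *Let $k\ge0$ and $\eta\le1/(3k+3)$. In any $\eta$-network, consider the event that $K$ given nodes are on and any number of other given nodes are off. The PMF($k$) estimate of its probability has absolute error at most $2^KC_k\,\eta^{\lfloor k/2\rfloor+1}$.*

**Proof.** Put $\gamma=3(k+1)\eta\le1$ and $b_s=\gamma^{\lceil s/2\rceil}$. The $b_s$ are nonincreasing, $b_{k+1}=\gamma^{\lfloor k/2\rfloor+1}$, and

$$\gamma^ib_u\le b_s\quad\text{whenever }u+2i\ge s.\tag{5}$$

At node $t$, write $\sigma=1-e^{-\lambda}$.

*Step 1: the computed moments satisfy $|M_A|\le b_{|A|}$.* Assume this for the subsets of $\{1,\dots,t-1\}$, and take such a subset with $|A|=s-1\le k$.

Let $\rho=\prod_{j<t}(1-q_jp_j)$. Jensen's inequality gives $1-q_jp_j\ge e^{-\theta_jp_j}$, and we also have $q_j\ge\theta_j/(1+\eta\lambda)$. With $y=m/(1+\eta\lambda)$, it follows that

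$$0\le\rho-e^{-m}\le e^{-y}-e^{-(1+\eta\lambda)y}\le\eta\lambda .$$

We split (1) into three parts according to $D$.

- *The term $(1-p)M_A$ together with $D=\emptyset$.* We have $|P(D=\emptyset)-\rho|\le(s-1)\eta\lambda$ and $1-p=e^{-\lambda}e^{-m}$. So this part is at most $s\eta\lambda e^{-\lambda}b_{s-1}\le\sigma b_s/3$ in absolute value.

- *$D$ meets $A$.* For $i\ge1$, the event $|D\cap A|=i$ has probability at most $(\gamma\lambda/3)^i/i!$. On it, $|M_{A\triangle D}|\le b_{s-1-i}$. By (5), this part is at most $\sigma b_s/3$.

- *$D$ is nonempty and disjoint from $A$.* This has probability at most $1-\rho\le1-e^{-m}$, and $|A\triangle D|\ge s$. So this part is at most $e^{-\lambda}(1-e^{-m})b_s=(p-\sigma)b_s$. It vanishes when $|A|=k$.

Thus $|c(A)|\le pb_s$, which completes the induction. We have also shown that

$$|c(A)|\le\sigma b_{k+1}\quad\text{when }|A|=k.\tag{6}$$

*Step 2: the error of one projection.* Let $\nu_t$ be the algorithm's signed measure after node $t$, and let $\nu_t^+$ be the exact extension of $\nu_{t-1}$. Fix $r\in[0,1]^{t-1}$, and put $y_j=r_jp_j$ and $h=h(r)$. Expanding $F_{(r,r_t)}$ in the $\zeta_A$ gives

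$$|(\nu_t^+-\nu_t)(F_{(r,r_t)})|\le r_tR,\qquad R=\sum_{|A|\ge k}|c(A)|\prod_{j\in A}y_j\prod_{j\notin A}(1-y_j).$$

We show that

$$R\le C_k\,b_{k+1}\,\frac{\sigma}{h+2}.\tag{7}$$

For an integer $0\le u\le k+1$ and $0<a\le1$, we will use

$$\sum_{|U|=u}\ \prod_{j\in U}y_j\prod_{j\notin U}(1-ay_j)\le\frac{h^u}{u!}\,e^{u-ah}\le\frac{C_k\,a^{-u-1}}{h+2}.\tag{8}$$

The terms of $R$ with $|A|=k$ are covered by (6) and (8), with $u=k$ and $a=1$.

Now let $|A|>k$, so that $M_A=0$. Put $\bar q=1-e^{-\eta\lambda}$, which satisfies $q_j\le\bar q\le\gamma\lambda$. A term of (1) vanishes unless $u=|A\setminus D|$ is at most $k$, and then $|M_{A\triangle D}|\le b_u$. Hence

$$\begin{aligned}|c(A)|&\le e^{-\lambda}\sum_{u=0}^k\binom{|A|}{u}\bar q^{\,|A|-u}\,b_u\\&\le e^{-\lambda}\big[(1+\lambda)^{k+1}-1\big]\,b_{k+1}\binom{|A|}{k+1}\bar q^{\,|A|-k-1}.\end{aligned}$$

The second line uses $\binom{|A|}{u}\le\binom{|A|}{k+1}\binom{k+1}{u}$ and, from (5), $\bar q^{\,k+1-u}b_u\le\lambda^{k+1-u}b_{k+1}$.

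Multiply $\binom{|A|}{k+1}\bar q^{\,|A|-k-1}$ by $\prod_{j\in A}y_j\prod_{j\notin A}(1-y_j)$ and sum over $|A|>k$. The result is exactly the left side of (8), with $u=k+1$ and $a=1-\bar q=e^{-\eta\lambda}$. Since $(k+2)\eta\le2/3$, these terms contribute at most

$$C_k\,b_{k+1}\,\frac{e^{-\lambda/3}\big[(1+\lambda)^{k+1}-1\big]}{h+2}$$

to $R$. The numerator is at most $C_k\sigma$, which proves (7).

*Step 3: the errors do not accumulate.* The function $G(h)=1/(h+2)$ is $2\eta$-admissible. Apply Lemma 1 with $2\eta$ and $\lambda/2$ in place of $\eta$ and $\lambda$. The product $\eta\lambda$ is unchanged, so (3) supplies the hypothesis for $h'=h(r')$. Multiplying the conclusion by $e^{-\lambda/2}$ gives

$$\begin{aligned}e^{-\lambda}G(h')&\le G(h)+pG'(h)-(1-e^{-\lambda/2})\big(G(h)+G'(h)\big)\\&\le G(h)+pG'(h)-\sigma G(h)/4.\end{aligned}$$

Let $Q=4C_kb_{k+1}$, with the constant from (7). We claim that

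$$|\mathrm EF_r-\nu_t(F_r)|\le Q\,G(h(r))\quad\text{for all }r\in[0,1]^t .$$

This holds for $t=0$. If it holds for $t-1$, then (2) and (7) bound the error at $(r,r_t)$ by

$$\begin{aligned}Q\big[(1-r_t)G(h)+r_te^{-\lambda}G(h')+r_t\sigma G(h)/4\big]&\le Q\big[G(h)+r_tpG'(h)\big]\\&\le Q\,G(h+r_tp).\end{aligned}$$

This proves the claim. By inclusion–exclusion, the indicator of the event in the theorem is a signed sum of $2^K$ functions $F_r$, and the theorem follows. □

In summary, with weights $O(1/N)$ and leaks bounded away from zero, the rates $O(1/N)$, $O(1/N^2)$ and so on hold on every acyclic noisy-OR network, with constants that do not depend on the graph.

## 4 Lower bounds

### 4.1 Fully connected networks

The upper bounds in parts (b) and (c) of Theorem 1 involve the moments and the Laplace transform of a Gamma variable $\Gamma$ with mean $1$ and variance $\eta$:

$$\mathrm E\,\Gamma^K=\prod_{l=1}^{K-1}(1+l\eta),\qquad \mathrm Ee^{-\mu\Gamma}=(1+\eta\mu)^{-1/\eta}.$$

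We now build networks in which the input to a finding has this law in the limit.

**Theorem 3** *Let $\eta>0$. For every $K\ge1$,*

$$\sup\frac{P(x_A=1)}{\prod_{i\in A}p_i}=\prod_{l=1}^{K-1}(1+l\eta),$$

*where the supremum is over $\eta$-networks and sets $A$ of $K$ findings. For every $\mu>0$,*

$$(1+\eta\mu)^{-1/\eta}\le\sup P(x_v=0)\le B_\eta(1+\eta\mu)^{-1/\eta},$$

*where the supremum is over $\eta$-networks and findings $v$ with $\mu_v=\mu$.*

**Proof.** The upper bounds come from Theorem 1.

For the lower bounds, fix $T>0$ and take $n$ hidden nodes. Give each of them leak $T/n$, and weight $\eta T/n$ from every earlier hidden node. Let $s_i=x_1+\dots+x_i$ and $y_i=1+\eta(p_1+\dots+p_i)$. Add $K$ findings, each with leak $\mu/y_n$ and weight $\eta\mu/y_n$ from every hidden node. This is an $\eta$-network. Each finding has mean-field input $\mu$ and true input $\mu W$, where

$$W=(1+\eta s_n)/y_n .$$

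Let $n\to\infty$. We have $y_0=1$ and $y_i=y_{i-1}+\eta(1-e^{-Ty_{i-1}/n})$. It follows that $y_i\le e^{\eta T}$ and $y_i/y_{i-1}=1+\eta T/n+O(n^{-2})$. Hence $y_n\to e^{\eta T}$.

The sequence $s_i$ stays at the value $s$ for a geometric number of steps, with success probability $1-e^{-T(1+\eta s)/n}$. Multiplied by $T/n$, these independent holding times converge to exponential variables of rate $1+\eta s$. So $s_n$ converges in law to the state $Z$ at time $T$ of a linear birth process with immigration, started at $0$. That law is negative binomial (Kendall, 1948):

$$\mathrm Eu^Z=\big[1+(e^{\eta T}-1)(1-u)\big]^{-1/\eta}.$$

Taking $u=\exp(-a\eta e^{-\eta T})$ with $a\ge0$ shows that $(1+\eta Z)e^{-\eta T}$ converges in law to $\Gamma$ as $T\to\infty$. Thus $W\to\Gamma$ in law along a suitable sequence of pairs $(n,T)$.

Along this sequence, $P(x_v=0)\to(1+\eta\mu)^{-1/\eta}$, and the ratio for positive findings tends to

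$$\mathrm E\left[\Big(\frac{1-e^{-\mu\Gamma}}{1-e^{-\mu}}\Big)^K\right].$$

By Fatou's lemma, the lower limit of this expression as $\mu\to0$ is at least $\mathrm E\,\Gamma^K$. □

Taking $\mu=2$ and using Theorem 1(a), we see that the worst absolute error of MF(0) on a marginal lies between $(2e^{-2}-o(1))\eta\approx0.27\eta$ and $\eta/e\approx0.37\eta$ as $\eta\to0$.

### 4.2 Layered networks

Let $\mathcal L(N,\lambda_{\min})$ be the class of noisy-OR networks with two or more layers, at most $N$ nodes per layer, and edges only between consecutive layers. All weights are at most $2/N$ and all leaks are at least $\lambda_{\min}$. The task is to estimate $P(x_v=0)$ for a node $v$ of the bottom layer.

An estimator has **order $k$** if it depends on the priors and outgoing weights of the top layer only through the joint moments, up to order $k$, of the inputs $z_i$ to the second layer. It may use all other parameters freely, with unlimited computation. Multilayer MF($k$) has order $k$ for $k\ge1$, and MF(0) has order $1$.

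**Theorem 4** *Let $k\ge1$, $N\ge512(k+1)$ and $0<\lambda_{\min}\le1$. The minimax absolute error $\varepsilon_k$ of order-$k$ estimators on $\mathcal L(N,\lambda_{\min})$ satisfies*

$$c_k\min\{1,(\lambda_{\min}N)^{-k}\}\le\varepsilon_k\le C_k\min\{1,(\lambda_{\min}N)^{-k}\}.$$

*The lower bound already holds for networks with at most $\log_2N+2$ layers.*

**Proof.** Write $\lambda=\lambda_{\min}$, and let $\ell(S)=\sum_{i\in S}\lambda_i$. We use the standard backward view of a cascade (see Kempe, Kleinberg, & Tardos, 2003).

For a set $S$ within one layer, let $S'$ contain each node $j$ of the layer above independently, with probability $1-\exp(-\sum_{i\in S}\theta_{ij})$. Then

$$P(x_S=0)=e^{-\ell(S)}\,\mathrm E_{S'}P(x_{S'}=0).$$

Iterate this from $S_0=\{v\}$ until reaching a set $S_L$ in the second layer. This gives

$$P(x_v=0)=\mathrm E\big[e^{-\Lambda}\varphi(S_L)\big],\qquad\Lambda=\sum_{t=0}^L\ell(S_t).\tag{9}$$

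Here

$$\varphi(S)=\prod_j\big(1-\pi_j+\pi_je^{-Y_j}\big),\qquad Y_j=\sum_{i\in S}\theta_{ij},$$

and $j$ runs over the top nodes, which have priors $\pi_j$. The top layer enters (9) only through $\varphi$.

*Lower bound.* We may assume $\lambda N\ge512(k+1)$. Otherwise we raise $\lambda$ to $512(k+1)/N$, which shrinks the class and changes only $c_k$.

Let $L=\lfloor\log_2(1/\lambda)\rfloor$. Above $v$, place $L$ layers and then a top layer, each with $N$ nodes. All weights between consecutive layers equal $2/N$, and all leaks below the top layer equal $\lambda$.

We choose two top layers by moment matching, a familiar device for sums of indicators (see Daskalakis & Papadimitriou, 2015). Fix distinct $a_0,\dots,a_k\in(2/3,1)$. For a small enough $\delta=\delta_k>0$, the polynomial $\prod_i(u-a_i)-\delta$ has roots $\tilde a_0,\dots,\tilde a_k$ in the same interval. The polynomials $V(r)=\prod_i(1-ra_i)$ and $\tilde V(r)=\prod_i(1-r\tilde a_i)$ then satisfy

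$$V(r)-\tilde V(r)=\delta r^{k+1}.\tag{10}$$

The first top layer contains $J=\lfloor\lambda N/(k+1)\rfloor$ groups of nodes with priors $a_0,\dots,a_k$. The second uses $\tilde a_0,\dots,\tilde a_k$ instead. All other top nodes have prior $1-e^{-\lambda}$. Both networks belong to the class, because $1-e^{-\lambda}<2/3$.

The coefficient of $(-r)^i$ in $V$ or $\tilde V$ is the $i$-th binomial moment of the number of active nodes in a group. By (10), the total number of active top nodes has the same first $k$ moments in both networks. Every second-layer input is the same affine function of this number. So an order-$k$ estimator gives the same answer on both networks.

It remains to separate the true answers. Let $s_t=|S_t|$. Given $s_t$, the variable $s_{t+1}$ is binomial with parameters $N$ and $1-e^{-2s_t/N}$. Therefore

$$2s_t-2s_t^2/N\le\mathrm E[s_{t+1}\mid s_t]\le2s_t,\qquad\mathrm E[s_{t+1}^2\mid s_t]\le4s_t^2+2s_t .$$

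Induction gives $\mathrm Es_t\le2^t$ and $\mathrm Es_t^2\le2\cdot4^t-2^t$. It then gives

$$2^{-L}\,\mathrm Es_L\ge1-2^{L+1}/N\ge1/2 .$$

By the Paley–Zygmund inequality, $P(s_L\ge2^L/4)\ge1/32$. Also $\mathrm E\Lambda\le2$, so $P(\Lambda>128)\le1/64$. Hence, with probability at least $1/64$,

$$\Lambda\le128\quad\text{and}\quad\frac1{8\lambda}\le s_L\le\frac{128}\lambda .$$

On this event, $r=1-e^{-2s_L/N}$ satisfies $1/(8\lambda N)\le r\le256/(\lambda N)\le1/2$.

The difference between the two values of $\varphi(S_L)$ is

$$\big(1-r(1-e^{-\lambda})\big)^{N-(k+1)J}\,\big(V(r)^J-\tilde V(r)^J\big).$$

By (10), it is never negative. On the event above, the first factor and $\tilde V(r)^{J-1}$ are each at least $e^{-2r\lambda N}\ge e^{-512}$. The difference is then at least

$$e^{-1024}J\delta r^{k+1}\ge c_k(\lambda N)^{-k}.$$

By (9), the two true answers differ by at least $c_k(\lambda N)^{-k}$. The estimator errs by at least half of this on one of the networks.

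*Upper bound.* Put $\eta=2/(\lambda N)$. We may assume $\eta\le1$, since otherwise the bound is trivial. Take two networks in the class that agree in everything an order-$k$ estimator can see. Fix a set $S$ in the second layer and put $\ell=\ell(S)$. In both networks, $Y_j\le\eta\ell$.

Consider

$$f(u)=\sum_j\log\big(1-\pi_j+\pi_je^{-uY_j}\big),$$

which is the cumulant generating function of $\ell-\sum_{i\in S}z_i$. Its first $k$ derivatives at $0$ are the same in both networks. In particular, so is $H=\sum_j\pi_jY_j$.

Each cumulant of a Bernoulli variable is a polynomial in its mean that vanishes at $0$. Tilting by $e^{-uY_jx_j}$ with $u\ge0$ can only lower that mean. Thus, for $0\le u\le1$,

$$|f^{(k+1)}(u)|\le C_k\sum_j\pi_jY_j^{k+1}\le C_k(\eta\ell)^kH .$$

By Taylor's theorem, the two values of $\log\varphi(S)=f(1)$ differ by at most $C_k(\eta\ell)^kH$.

Both values of $\varphi(S)$ are at most $e^{-H/(1+\eta\ell)}$, because $1-e^{-Y_j}\ge Y_j/(1+\eta\ell)$. They therefore differ by at most

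$$C_k(\eta\ell)^kHe^{-H/(1+\eta\ell)}\le C_k\eta^k\ell^k(1+\ell).$$

Since $\Lambda\ge\ell(S_L)$, equation (9) shows that the two true answers differ by at most $C_k\eta^k$. The estimator that returns the exact answer for one fixed network consistent with its data attains this error. □

It follows that, on this class, an estimator of fixed order can converge uniformly in the depth if and only if $\lambda_{\min}N\to\infty$. By Theorem 1, MF(0) already converges in that case, and its error is optimal among order-$1$ estimators up to a constant factor.

## 5 Conclusions and open problems

For acyclic noisy-OR networks, the ratio of weight to leak controls the accuracy of local expansions at every depth. A Gamma law gives the exact worst-case factor by which mean field underestimates positive findings, and the worst case for negative findings up to the factor $B_\eta$. In width-$N$ networks with weights at most $2/N$, leaks of order $1/N$ are the point at which all estimators of fixed order stop converging uniformly in the depth.

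Several questions remain. Theorem 2 concerns PMF($k$), and we have not proved a depth-independent upper bound for the original multilayer MF($k$) recursion when $k\ge2$. The estimator attaining the upper bound of Theorem 4 is not claimed to be efficient when $k\ge2$. We have not determined the best constant in Theorem 1(a). Finally, our upper bounds use the exponential form of the noisy-OR and do not apply to sigmoid networks.
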